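# Warm-Started Natural Policy Gradient Methods: Exponential Failure and an $\tilde{\mathcal O}(\varepsilon^{-2})$ Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural policy gradient (NPG) methods of Liu, Zhang, Başar and Yin compute every update direction by stochastic gradient descent (SGD) restarted from zero. We ask what happens if SGD continues from where it stopped. For softmax policies with on-policy sampling: i) we give a four-state problem on which this warm start converges to a suboptimal policy with probability close to one, even with exact advantages, while the cold start succeeds in polynomial time; ii) we show that with $n$ actions the warm start needs at most $n^{1/(1-\gamma)}$ samples up to polynomial factors, and that this is tight for $n=2$; iii) we show that a log barrier proportional to the stepsize gives a last-iterate sample complexity of $\tilde{\mathcal O}(\varepsilon^{-2})$, with polynomial constants and one sample per update. No assumption is made on the Fisher matrix or on importance weights. The upper bounds rest on a change of variables that cancels the error of the inner solver, so the update direction never has to be accurate.

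## 1 Introduction

Natural policy gradient methods [2] precondition the policy gradient by the inverse Fisher matrix. The resulting direction solves a least-squares problem. Agarwal et al. [3] and Liu et al. [1] solve this problem by SGD, and both subroutines in [1] start from $w_0=0$ at every policy update.

The reset looks wasteful. Consecutive subproblems are nearly identical, and the variance-reduced method of [1] already carries its gradient estimate from one update to the next. Its authors note that the cost of the subproblems cancels the gain from variance reduction in their analysis. Incremental natural actor-critic methods [4] never reset the direction. *Can the reset be dropped?*

If the Fisher matrix is uniformly positive definite, as assumed in [1], SGD forgets its initialization at a uniform rate. However, Naskar et al. [5] recently showed that under the assumptions of [1], every policy in the class already meets the global guarantee. We therefore study the softmax class, which is the example given in [1] of zero approximation error. Its Fisher matrix degenerates as actions become rare, and the initialization of SGD turns out to decide whether the method converges to the optimum.

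**Contributions.** Write $h=1/(1-\gamma)$. First, we show that a warm start can discard an optimal action permanently, including under standard two-timescale stepsizes. Second, we identify the sample cost of avoiding this as $2^h$ for two actions, up to polynomial factors. Third, we show that a small log barrier replaces the exponential factor by a polynomial and gives the rate $\tilde{\mathcal O}(\varepsilon^{-2})$. To our knowledge, this is the first such bound for a softmax method that uses only on-policy score-function samples, with no importance weights and no inner loop. Table 1 compares the results.

**Related Work.**

**Global Convergence of (Natural) PG.** Under Fisher non-degeneracy, the $\mathcal O(\varepsilon^{-3})$ bound of [1] was improved to $\tilde{\mathcal O}(\varepsilon^{-2})$ in [6, 7], and a single-loop natural actor-critic attains $\tilde{\mathcal O}(\varepsilon^{-3})$ [8]. Without that assumption, log-barrier softmax PG attains $\tilde{\mathcal O}(\varepsilon^{-6})$ [9], or $\tilde{\mathcal O}(\varepsilon^{-4.5})$ with momentum and bounded importance-weight variance [10]. A two-timescale natural actor-critic with forced exploration attains $\tilde{\mathcal O}(\varepsilon^{-6})$ from a single trajectory [11]. The rate $\tilde{\mathcal O}(\varepsilon^{-2})$ is known for other designs: a separate behavior policy [5], mirror descent with a fresh policy evaluation at each step [12], and a generative model [13]. We do not improve their dependence on the problem size.

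**Failure of On-Policy Methods.** Exact softmax PG can take doubly exponential time [14], although it converges eventually [3]. NPG with importance-weighted rewards can commit to a suboptimal action [15, 16], and an exact value baseline prevents this [17]. Our failure occurs with exact advantages, and its cause is the memory of the solver.

**Techniques.** We use the KL potential of [1, 3] and the log barrier of [3]. Our change of variables is a nonlinear relative of the averaging identity of Polyak and Juditsky [18] and the decoupling of Konda and Tsitsiklis [19]. That the KL potential keeps optimal actions from vanishing is an idea from [12, 20]. We also use a drift argument in the style of Hajek [21] and the last-iterate argument of Shamir and Zhang [22].

| PG with barrier [9] | Momentum PG with barrier [10] | Natural actor-critic with exploration [11] |
|---|---|---|
| $\tilde{\mathcal O}(\varepsilon^{-6})$ | $\tilde{\mathcal O}(\varepsilon^{-4.5})$ | $\tilde{\mathcal O}(\varepsilon^{-6})$ |

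| Warm NPG with barrier (Thm. 4.3) | Warm NPG (Thm. 4.6) | Warm NPG, $n=2$ (Cor. 5.3) |
|---|---|---|
| $\tilde{\mathcal O}(\varepsilon^{-2})$, last iterate | $\tilde{\mathcal O}(n^{h}\varepsilon^{-2})$ | $\Omega(2^{h})$ at constant $\varepsilon$ |

*Table 1: Sample complexities of global convergence without Fisher non-degeneracy, omitting polynomial factors in the problem size. The lower table contains the new results.*

## 2 Preliminaries

### 2.1 Markov Decision Processes

We consider an MDP with $S$ states, $n\ge2$ actions, rewards in $[-1,1]$, discount factor $\gamma$, and initial distribution $\rho$ with $\rho_{\min}=\min_s\rho(s)>0$. We write $V^\pi,Q^\pi,A^\pi$ for the value, action-value and advantage functions, and $J(\pi)=\mathbb E_\rho V^\pi$. Let $\pi^\star$ be a deterministic optimal policy, with actions $a^\star_s$, value function $V^\star$ and return $J^\star$.

The discounted state visitation measure satisfies $d^\pi(s)\ge d_0:=\rho_{\min}/h$. We put $\nu^\pi(s,a)=d^\pi(s)\pi(a|s)$. The performance difference lemma [23] states that
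$$J(\pi')-J(\pi)=h\,\mathbb E_{(s,a)\sim\nu^{\pi'}}A^\pi(s,a).\tag{2.1}$$

### 2.2 Natural Policy Gradient Methods

Let $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. The score $\psi=\nabla_\theta\log\pi_\theta(a|s)$ equals $e_a-\pi_\theta(\cdot|s)$ in block $s$ and vanishes elsewhere. The Fisher matrix is block diagonal, with blocks $d^{\pi_\theta}(s)\Sigma_s$, where
$$\Sigma_s=\operatorname{diag}\pi_\theta(\cdot|s)-\pi_\theta(\cdot|s)\pi_\theta(\cdot|s)^\top .$$
The exact NPG direction $w_\star$ minimizes $\mathbb E_{\nu^{\pi_\theta}}(A^{\pi_\theta}-\psi^\top w)^2$. Relative to [1], a factor $1-\gamma$ has been moved into the stepsize.

Superscript $k$ refers to the parameter $\theta^k$. The letters $c,C$ denote positive absolute constants.

## 3 Warm-Started Natural Policy Gradient Methods

**Algorithm 1 (Warm-started NPG).**

**Input:** stepsizes $\eta_k,\alpha_k$, inner lengths $T_k$, barrier weight $\kappa\ge0$. Set $\theta^0=0$ and $x=0$.

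For $k=0,1,\dots$:

1. Repeat $T_k$ times: draw a fresh $(s,a)\sim\nu^k$ and an estimate $\hat A$ of $A^k(s,a)$. With $\psi=\nabla\log\pi^k(a|s)$, set
$$x\leftarrow x+\alpha_k\Big[(\hat A-\psi^\top x)\psi+\kappa\sum_b\nabla\log\pi^k(b|s)\Big].$$
2. Let $w^k$ be the average of these $T_k$ new values of $x$.
3. Set $\theta^{k+1}=\theta^k+\eta_kw^k$.

The barrier term has entries $\kappa(1-n\pi^k(\cdot|s))$ in the sampled block. Every block of $x$ sums to zero at all times.

The *cold start* resets $x=0$ before step 1. With $\kappa=0$ and $\alpha_k=1/8$, it is the NPG method of [1, Procedure 1].

## 4 Theoretical Results

In this section $T_k=1$, the stepsizes $\alpha,\eta$ are constant, and $K\ge2$ is the number of samples. We write $\mathbb E_k$ for expectation given the history before sample $k$.

**Assumption 4.1.** We have $|\hat A|\le2h$. Given the history and $(s,a)$, the mean of $\hat A$ is within $\eta$ of $A^k(s,a)$.

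Truncated rollouts satisfy this assumption with $\mathcal O(h\log(h/\eta))$ expected transitions per sample. For a small absolute constant $c_0$ and a large one $C_0$, we fix
$$\iota=\log\frac{eK}{d_0},\qquad \alpha=\frac{c_0}{n(n+\iota)},\qquad \Lambda=\frac{C_0n^2h^3\iota}{\alpha d_0},\qquad \xi=\Lambda\eta .\tag{4.1}$$
Thus $\Lambda=\tilde{\mathcal O}(n^4h^4/\rho_{\min})$.

### 4.1 A Framework for Global Convergence

The framework of [1, Proposition 4.5] pays for the solver error $\|w^k-w^k_\star\|$ at every iteration. We avoid this term by studying the *shadow policy*
$$X^k(s,a)=\pi^{k-1}(a|s)+\frac{\eta}{\alpha\,d^k(s)}\,w^{k-1}(s,a),$$
where $\pi^{-1}=\pi^0$ and $w^{-1}=0$. Each of its blocks sums to one. It appears only in the analysis.

**Proposition 4.2.** *Let Assumption 4.1 and (4.1) hold with $\xi\le1$. Suppose that $\kappa=0$ or $32\xi\le\kappa\le1/n$. There is a stopping time $\tau$ with $\mathbb P(\tau\le K)\le1/K$ such that the following hold at every $(s,a)$.*

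1. *For $k\le\tau$, $|X^k-\pi^k|\le\xi/(nh^2)$. For $k<\tau$, $\pi^k\ge\kappa/(32h)$.*
2. *If $k<\tau$ and $\pi^k\ge\xi/h$, then $X^k,X^{k+1}>0$ and*
$$\mathbb E_k\log\frac{X^{k+1}}{X^k}\ge\eta\Big(A^k+\frac{\kappa-3\xi}{X^k}-2n\kappa\Big),\qquad \mathbb E_k\Big(\log\frac{X^{k+1}}{X^k}\Big)^2\le\frac{4\eta\xi}{X^k}.\tag{4.2}$$

The proof is in App. B. The idea is that $\Sigma_s$ is both the Fisher matrix at $s$ and the Jacobian of the softmax. For $\kappa=0$, in block $s$,
$$\mathbb E_k[w^k-w^{k-1}]\approx\alpha d^k(s)\,\Sigma_s(A^k-w^{k-1}),\qquad \pi^k-\pi^{k-1}\approx\eta\,\Sigma_sw^{k-1}.$$
The terms containing $w^{k-1}$ cancel in $X^{k+1}-X^k$. The shadow policy therefore follows exact NPG in expectation, up to an error $\eta\xi$, even when $w^{k-1}$ is inaccurate. This error matters only for rare actions, and (4.2) shows that a barrier of order $\xi$ absorbs it.

### 4.2 Global Convergence Results

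**Theorem 4.3.** *Under Assumption 4.1 and (4.1), take $\eta=(n\Lambda K)^{-1/2}$ and $\kappa=32\Lambda\eta$. Then*
$$J^\star-\mathbb E[J(\pi^{K-1})]\le Ch\log(nK)\sqrt{\frac{n\Lambda}{K}}.$$
*Hence the last iterate is $\varepsilon$-optimal in expectation after $\tilde{\mathcal O}\Big(\dfrac{n^5}{\rho_{\min}(1-\gamma)^6\varepsilon^2}\Big)$ samples.*

**Remark 4.4.** The inner stepsize $\alpha$ decreases only logarithmically with $1/\varepsilon$, and the proof never compares $A^k$ with $A^{k+1}$. If the reward function changes arbitrarily before each sample, inequality (C.1) still gives expected regret $\tilde{\mathcal O}(h\sqrt{n\Lambda K})$ against any fixed policy.

**Remark 4.5.** Suppose that the logits are shared within the cells of a partition of the states. Proposition 4.2 holds with cells in place of states, with $A^k$ replaced by its on-policy average over the cell. This average is the compatible fit $\psi^\top w_\star^k$. The average iterate then satisfies Theorem 4.3 up to the term $\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$ of [1], where $\varepsilon_{\rm bias}$ bounds $\mathbb E_{\nu^{\pi^\star}}(A^k-\psi^\top w_\star^k)^2$.

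**Theorem 4.6.** *Under Assumption 4.1 and (4.1), take $\kappa=0$ and $\eta=\frac1{50}(Sh^2n^h\Lambda K)^{-1/2}$. With probability at least $0.9$,*
$$J^\star-\frac1K\sum_{k=0}^{K-1}J(\pi^k)\le Ch^2\log n\sqrt{\frac{Sn^h\Lambda}{K}}.$$
*Hence $\tilde{\mathcal O}\big(n^h\cdot Sn^4h^8/(\rho_{\min}\varepsilon^2)\big)$ samples suffice without the barrier.*

## 5 A Hard Instance

We now show that the exponential factor in Theorem 4.6 is necessary. Let $h\ge16$. The MDP has two actions and four states, and $\rho$ is uniform. Two states are absorbing: the *pit* has reward $-1$ and the *exit* has reward $0$. The other two are as follows.

| State | Action 1 | Action 2 |
|---|---|---|
| $s_0$ | reward $0$, stay at $s_0$ | reward $-1$, go to the pit |
| $s_1$ | reward $0$, go to $s_0$ | reward $-1$, go to the exit |

Action 1 is optimal at both states. At $s_1$ it looks bad until the policy at $s_0$ is nearly optimal. Throughout this section, $\kappa=0$ and the advantages are exact: $\hat A=A^k(s,a)$.

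**Theorem 5.1.** *Take any deterministic schedules with $\eta_k\le1/h$, $\alpha_k\le1/2$ and $t_k:=\sum_{i<k}\eta_i\to\infty$. Put*
$$N_0=\sum_{k:\,t_k\le1/h}\alpha_kT_k,\qquad N_1=\sum_{k\ge0}\alpha_kT_k\,e^{-h(t_k-1)_+/8}.$$
*With probability at least $1-he^{-N_0/(11h)}-2^{11-h}N_1$, Algorithm 1 has $\pi^k(1|s_1)\to0$ and $J^\star-J(\pi^k)\ge1/8$ for all $k$.*

**Remark 5.2.** Fix $1/2<a<b<1$, and take $T_k=1$, $\alpha_k=\frac18(k+1)^{-a}$ and $\eta_k=\frac18h^{-3}(k+1)^{-b}$. These satisfy the classical two-timescale conditions. Here $N_0\ge h^2$ and $N_1$ is polynomial in $h$, so the failure probability tends to one as $h\to\infty$. The convergence theory of [4] projects $\theta$ onto a compact set, which excludes this behavior.

**Corollary 5.3.** *Let $h$ be sufficiently large, and take any constant $\alpha\le1/2$, $T\ge1$ and $\eta\le h^{-3}$. With probability at least $1/2$, every iterate computed from at most $2^{h-14}$ samples has $J^\star-J(\pi^k)\ge1/8$.*

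**Proposition 5.4.** *On the same MDP, run the cold start with $\alpha=1/8$, any $T\ge1$ and $\eta\le1/h$. For $\varepsilon\in(0,1]$, it becomes and remains $\varepsilon$-optimal after an expected $\mathcal O(Th^7/(\eta\varepsilon^4))$ iterations.*

**Remark 5.5.** Under the cold start, the logit of an action that is no longer sampled nearly stops moving. Under the warm start, it keeps falling at its last estimated speed. The action's probability is then summable over time, so the estimate may never be corrected.

## 6 Concluding Remarks

The reset in the NPG subproblem affects global convergence. Dropping it can turn a polynomial sample complexity into an exponential one, or into permanent failure. With a barrier proportional to the stepsize, one SGD step per update gives the rate $\tilde{\mathcal O}(\varepsilon^{-2})$.

Our lower bound is proved for two actions and exact advantages. Our upper bounds require $\rho_{\min}>0$, and their polynomial factors have not been optimized. We leave open the extension to general parametrizations with degenerate Fisher matrices.

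---

# Supplementary Materials

## A Helper Lemmas

**Lemma A.1.** *Let $U_k$ be adapted with $U_0\le0$, let $\tau$ be a stopping time, and write $\Delta U=U_{k+1}-U_k$. Suppose that for $k<\tau$ we have $|\Delta U|\le1/\lambda$, and $\mathbb E_k\Delta U\le-\lambda\mathbb E_k(\Delta U)^2$ whenever $U_k>0$. Then*
$$\mathbb P\Big(\max_{k\le K\wedge\tau}U_k\ge u\Big)\le4Ke^{-\lambda u}.$$

*Proof.* Let $k<\tau$. If $U_k>0$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb E_ke^{\lambda U_{k+1}}\le e^{\lambda U_k}$. Otherwise $e^{\lambda U_{k+1}}\le e$. Hence $e^{\lambda U_{k\wedge\tau}}+e(K-k)$ is a nonnegative supermartingale for $k\le K$. Its initial value is at most $4K$, and the maximal inequality applies. ∎

**Lemma A.2.** *For all $\theta,\theta'$ and $s$,*
$$|\log d^{\pi_{\theta'}}(s)-\log d^{\pi_\theta}(s)|\le2h\log(e/d_0)\,\|\theta'-\theta\|_\infty .$$

*Proof.* We have $d^\pi(s)=\mathbb P(s_Z=s)$, where $Z$ is independent of the trajectory and $\mathbb P(Z\ge t)=\gamma^t$. Along the segment from $\theta$ to $\theta'$, each $\log\pi(a|s)$ has derivative at most $2\|\theta'-\theta\|_\infty$ in absolute value. By the likelihood-ratio formula, the derivative of $\log d^\pi(s)$ is bounded by this quantity times
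$$\mathbb E[Z\mid s_Z=s]\le\sum_{t\ge1}\min\{1,\gamma^t/d_0\}\le h\log(e/d_0).\qquad∎$$

## B Proof of Proposition 4.2

Let $L=72h$, write $w(B)=\sum_{a\in B}w_a$, and define the polytope
$$\mathcal W=\Big\{w\in\mathbb R^n:\ \sum_aw_a=0,\quad w(B)\le L|B|(n-|B|)\ \text{ for every set } B\text{ of actions}\Big\}.$$
Taking $|B|=1$ and $|B|=n-1$ shows that $\|w\|_\infty\le nL$ on $\mathcal W$.

Let $\tau$ be the first $k$ at which some block of $w^{k-1}$ lies outside $\mathcal W$, or some $\pi^k(a|s)$ is below $\kappa/(32h)$. Then $\tau\ge1$. For $k<\tau$, both $\|w^{k-1}\|_\infty$ and $\|w^k\|_\infty$ are at most $Cnh$. Also, $\xi\le1$ implies $\eta nh^2\iota\le1/C_0$, which justifies the expansions below.

At a fixed state $s$, we abbreviate $w=w^{k-1}(s,\cdot)$, $\pi_a=\pi^k(a|s)$ and $\bar w=\sum_a\pi_aw_a$.

**Bounding the increments of $X$.** For $k<\tau$, write $\Delta X=X^{k+1}-X^k=I_1+I_2+I_3$ at $(s,a)$, where
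$$I_1=\pi^k-\pi^{k-1},\qquad I_2=\frac{\eta}{\alpha d^k}(w^k-w^{k-1}),\qquad I_3=\frac\eta\alpha\Big(\frac1{d^{k+1}}-\frac1{d^k}\Big)w^k .$$
Since $\pi^{k-1}(a|s)\propto\pi_ae^{-\eta(w_a-\bar w)}$,
$$I_1=\eta\pi_a(w_a-\bar w)+\mathcal O(\eta^2n^2h^2\pi_a).$$
State $s$ is sampled with probability $d^k(s)$, so Assumption 4.1 gives
$$\mathbb E_kI_2=\eta\big[\pi_a(A^k-w_a+\bar w)+\kappa(1-n\pi_a)\big]+\mathcal O(\eta^2).$$
Given that $s$ is sampled, the $a$-th entry of the score has second moment at most $\pi_a$. Using $n\kappa\le1$, we get
$$|I_2|\le\frac{C\eta nh}{d_0},\qquad \mathbb E_kI_2^2\le\frac{C\eta^2}{d_0}(n^2h^2\pi_a+\kappa^2).$$
Lemma A.2 gives $|I_3|\le C\eta^2n^2h^3\iota/(\alpha d_0)\le\eta\xi/2$.

The terms $\pm\eta\pi_a(w_a-\bar w)$ cancel. For $C_0$ large we obtain
$$\big|\mathbb E_k\Delta X-\eta[\pi_aA^k+\kappa(1-n\pi_a)]\big|\le\eta\xi,\tag{B.1}$$
$$|\Delta X|\le\frac{\alpha\xi}{h},\qquad \mathbb E_k(\Delta X)^2\le\eta\alpha\xi\Big(\pi_a+\frac{\kappa+\xi}h\Big).\tag{B.2}$$
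For $k\le\tau$ we also have $|X^k-\pi^k|\le C\eta nh/(\alpha d_0)\le\xi/(nh^2)$. This proves part 1.

**Bounding the direction.** Fix $s$ and a set $B$ of size $j\in\{1,\dots,n-1\}$. Put $\ell_j=Lj(n-j)$ and $U_k=w(B)-\ell_j+L/2$, so that $U_0\le0$.

Suppose that $k<\tau$ and $U_k>0$. For $a\in B$ and $b\notin B$, the constraints for $B\setminus\{a\}$ and $B\cup\{b\}$ give
$$w_a\ge\ell_j-\ell_{j-1}-L/2,\qquad w_b\le\ell_{j+1}-\ell_j+L/2.$$
As $2\ell_j-\ell_{j-1}-\ell_{j+1}=2L$, we have $w_a-w_b\ge L$. Define
$$\beta=\sum_{a\in B}\pi_a,\qquad \Gamma=\mathbb E_\pi[w\mid B]-\mathbb E_\pi[w\mid B^c]\ge L.$$
When $(s,a)$ is sampled,
$$\Delta U=\alpha\big[(\mathbf 1_B(a)-\beta)(\hat A-w_a+\bar w)+\kappa(j-n\beta)\big].$$
Now $\kappa(j-n\beta)=\operatorname{Cov}_\pi(\mathbf 1_B,\kappa/\pi)$ and $0\le\kappa/\pi_a\le32h$. This term is therefore at most $32h\beta(1-\beta)$ in absolute value. The term $(\mathbf 1_B-\beta)\hat A$ has mean at most $4h\beta(1-\beta)$. Hence
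$$\mathbb E_k\Delta U\le-\alpha d^k(s)\beta(1-\beta)(\Gamma-36h)\le-\tfrac12\alpha d^k(s)\beta(1-\beta)\Gamma .$$

For the second moment, choose a number $y$ separating the values of $w$ on $B$ from those on $B^c$. The means of $|w-y|$ conditional on $B$ and on $B^c$ add up to $\Gamma$, and $|\bar w-y|\le\Gamma$. It follows that
$$\mathbb E_\pi\big[(\mathbf 1_B-\beta)^2|w-\bar w|\big]\le2\beta(1-\beta)\Gamma .$$
Since $|w_a-\bar w|\le2nL$, we get
$$\mathbb E_k(\Delta U)^2\le C\alpha^2d^k(s)\beta(1-\beta)\,nL\,\Gamma .$$
Moreover, $|\Delta U|\le C\alpha nL$ for all $k<\tau$. So Lemma A.1 applies with $\lambda=c/(\alpha nL)$. Violating the constraint for $B$ requires $U_k>L/2$. This happens by time $K\wedge\tau$ with probability at most $4Ke^{-c/(\alpha n)}$.

**Bounding the action probabilities.** There is nothing to prove if $\kappa=0$. Otherwise, fix $(s,a)$ and put $U_k=\kappa/(8h)-X^k$, so that $U_0\le0$.

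If $k<\tau$ and $U_k>0$, part 1 gives $\pi_a\le\kappa/(6h)$. Then (B.1) and (B.2) yield
$$\mathbb E_k\Delta U\le-\frac{\eta\kappa}4,\qquad \mathbb E_k(\Delta U)^2\le\frac{2\eta\alpha\xi\kappa}h .$$
Lemma A.1 applies with $\lambda=h/(8\alpha\xi)$. By part 1, $\pi^k<\kappa/(32h)$ forces $U_k>\kappa/(16h)$. This happens by time $K\wedge\tau$ with probability at most $4Ke^{-1/(4\alpha)}$.

Since $S\le1/d_0$, a union bound gives, for $c_0$ small,
$$\mathbb P(\tau\le K)\le4KS\big(2^ne^{-c/(\alpha n)}+ne^{-1/(4\alpha)}\big)\le1/K .$$

**Passing to logarithms.** Let $k<\tau$ and $\pi_a\ge\xi/h$. Part 1 gives $X^k\ge\pi_a/2$ and $(\kappa+\xi)/h\le33\pi_a$. For $c_0$ small, (B.2) becomes
$$|\Delta X|\le X^k/2,\qquad \mathbb E_k(\Delta X)^2\le68\alpha\eta\xi X^k\le\eta\xi X^k .$$
Also $\pi_aA^k\ge X^kA^k-\xi$, so (B.1) gives
$$\mathbb E_k\Delta X\ge\eta\big(X^kA^k+\kappa-2\xi-2n\kappa X^k\big).$$
For $|y|\le1/2$ we have $\log(1+y)\ge y-y^2$ and $|\log(1+y)|\le2|y|$. Taking $y=\Delta X/X^k$ proves (4.2). ∎

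## C Proof of Theorem 4.3

Here $n\xi=1/(\eta K)=\sqrt{n\Lambda/K}$. If $n\kappa>1$, the claim follows from $J^\star-J\le2h$. Assume therefore that $n\kappa\le1$.

For $k<\tau$, every action has $\pi^k\ge\kappa/(32h)=\xi/h$, so (4.2) applies at every $(s,a)$. In particular, $X^k$ is a strictly positive policy for $k\le\tau$.

Fix $j<K$ and a policy $\pi'$ determined by the history before sample $j$. Define
$$\Phi_k=\mathbb E_{s\sim d^{\pi'}}\mathrm{KL}\big(\pi'(\cdot|s)\,\|\,X^k(s,\cdot)\big)\ge0.$$
By (4.2) and (2.1), for $j\le k<\tau$,
$$\mathbb E_k[\Phi_k-\Phi_{k+1}]\ge\frac\eta h\big(J(\pi')-J(\pi^k)\big)-2\eta n\kappa .$$
Summing gives
$$\mathbb E\sum_{k=j}^{K-1}\mathbf 1_{k<\tau}\big(J(\pi')-J(\pi^k)\big)\le\frac h\eta\,\mathbb E[\mathbf 1_{j<\tau}\Phi_j]+2hn\kappa(K-j).\tag{C.1}$$
Let $g_k=J^\star-\mathbb EJ(\pi^k)$, let $m_j$ be the average of $g_j,\dots,g_{K-1}$, and put $\varrho=2hn\kappa+\xi+2h/K$.

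**Bounding the average iterate.** Take $j=0$ and $\pi'=\pi^\star$, so that $\Phi_0=\log n$. Removing the indicators costs at most $2h/K$ per term. Thus
$$m_0\le\frac{h\log n}{\eta K}+\varrho .$$

**Bounding the last iterate.** Take $\pi'=X^j$ on $\{j<\tau\}$, so that $\Phi_j=0$. By (2.1) and part 1 of Proposition 4.2,
$$|J(X^j)-J(\pi^j)|\le h^2\max_s\|X^j(s,\cdot)-\pi^j(\cdot|s)\|_1\le\xi .$$
Hence (C.1) gives $m_j\le g_j+\varrho$. For $j\le K-2$, this implies
$$(K-j-1)m_{j+1}=(K-j)m_j-g_j\le(K-j-1)m_j+\varrho .$$
Dividing by $K-j-1$ and summing over $j$ yields $g_{K-1}=m_{K-1}\le m_0+\varrho(1+\log K)$. Since $\varrho\le Ch\sqrt{n\Lambda/K}$, the theorem follows. ∎

## D Proof of Theorem 4.6

Put $p_\star=e^{-2}n^{-h}$. The choice of $\eta$ gives
$$\frac{\eta K\xi}{p_\star}=\frac{e^2}{2500\,Sh^2}.\tag{D.1}$$
If $\eta K<1$, the claim follows from $J^\star-J\le2h$. Otherwise $\xi\le p_\star/2$ and $K\ge50$.

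Let $\sigma$ be the minimum of $K$, $\tau$, and the first $k$ at which $X^k(s,a_s^\star)<p_\star$ for some $s$. For $k<\sigma$ we have $\pi^k(a_s^\star|s)\ge\xi/h$, so (4.2) applies to the optimal actions. Write $\Phi_k(s)=-\log X^k(s,a^\star_s)$. For $k\le\sigma$,
$$\Phi_k(s)+\eta\sum_{i<k}A^i(s,a_s^\star)\le\log n+\frac{3\eta K\xi}{p_\star}+M_k(s),$$
where $M_k(s)$ is a martingale started at zero, stopped at $\sigma$, with second moment at most $4\eta K\xi/p_\star$.

By (D.1), Doob's inequality and a union bound, with probability at least $0.95$ all $|M_k(s)|$ are at most $1/(2h)$. The right side is then at most $\log n+1/h$. We work on this event intersected with $\{\tau>K\}$, which has probability at least $0.9$.

Let $P^\star$ be the transition matrix of $\pi^\star$. The Bellman equation gives $A^i(\cdot,a^\star)=(I-\gamma P^\star)(V^\star-V^i)$. With $R_k=\eta\sum_{i<k}(V^\star-V^i)\ge0$, we obtain
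$$\Phi_k(s)+R_k(s)\le\log n+1/h+\gamma\|R_k\|_\infty\qquad(k\le\sigma).$$
Part 1 of Proposition 4.2 gives $\Phi_k\ge-1/h$. Hence $\|R_k\|_\infty\le h\log n+2$, and substituting back gives $\Phi_k\le h\log n+2$.

Thus $X^\sigma(s,a^\star_s)\ge p_\star$ for all $s$, which forces $\sigma=K$. The average optimality gap is at most $\|R_K\|_\infty/(\eta K)\le(h\log n+2)/(\eta K)$, as claimed. ∎

## E Proof of Theorem 5.1

At a two-action state, let $p$ be the probability of action 1, $z=\log\frac p{1-p}$, $D=Q(1)-Q(2)$, and $v=x(1)-x(2)$. If action $a$ is sampled there, put $\chi=\mathbf 1_{a=1}-p$. Then $\psi=\chi\,(1,-1)$ and $\hat A=\chi D$. An inner step is therefore
$$v\leftarrow v+\omega(D-v),\qquad \omega\in[0,1],\qquad \mathbb E[\omega\mid\text{past}]=2\alpha_kd^k(s)\,p(1-p),\tag{E.1}$$
where $\omega=2\alpha_k\chi^2$ if the state is sampled and $\omega=0$ otherwise. So $v$ is always a convex combination of its initial value $0$ and the values of $D$ seen so far. The logit $z$ moves by $\eta_k$ times the average of $v$ over iteration $k$.

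Write $f_k=\pi^k(1|s_0)$ and $p_k=\pi^k(1|s_1)$, and let $D^0_k,D^1_k$ be the gaps at these states. Direct calculation gives
$$D_k^0=\frac1{1-\gamma f_k},\qquad V^k(s_0)=-h(1-f_k)D_k^0,\qquad D_k^1=1+\gamma V^k(s_0)=D_k^0+1-h .$$
In particular $D_k^1\in[2-h,1]$. Also $d^k(s_1)=1/(4h)$, and $V^\star(s_0)=V^\star(s_1)=0$, so $J^\star-J(\pi^k)\ge(1-p_k)/4$.

**Bounding the progress at $s_0$.** Here $v\ge0$, so $f_k$ and $D_k^0$ are nondecreasing. Hence $v\le D_k^0\le1/(1-f_k)$ during iteration $k$. The function $\log f$ is concave in $z$, with derivative $1-f$. Therefore $\log f_{k+1}\le\log f_k+\eta_k$, and
$$f_k\le e^{t_k}/2.\tag{E.2}$$
For $t_k<\log2$, the inequality $1/(1-e^{-y})\le1+1/y$ gives
$$-D_k^1\ge g(t_k),\qquad g(t):=h-2-\frac1{\log2-t}.$$

**Forgetting the initial value at $s_1$.** Let $k_1$ be the first index with $t_k>1/h$, and $k_2$ the first with $t_k>\log2-2/h$. Then $t_{k_1}\le2/h$, $k_1<k_2$ and $t_{k_2}\le1$.

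For $k<k_1$ we have $|z|\le1$, so each $\omega$ has conditional mean at least $\alpha_k/(11h)$. Let $\Pi$ be the product of the factors $1-\omega$ over these iterations. It is the remaining weight of the initial zero, and $\mathbb E\Pi\le e^{-N_0/(11h)}$. Thus $\Pi\le1/h$, except with probability $he^{-N_0/(11h)}$. Assume this event.

**The descent at $s_1$.** Before iteration $k_2$ we have $v\le0$. As $g$ is decreasing, every inner iterate of iteration $k\in[k_1,k_2)$ satisfies
$$-v\ge(1-1/h)\,g(t_k)\ge g(t_k)-1\ge h/4 .$$
Consequently, at iteration $k_2$,
$$-z\ge\int_{2/h}^{\log2-2/h}(g(t)-1)\,dt\ge h\log2-\log h-6 .$$

**Bounding the chance of recovery.** From iteration $k_2$ on, let $G$ be the sum of the weights $\omega$ at $s_1$, up to and including the first step after which $v>-h/8$. If there is no such step, sum over all steps. Each step raises $v$ by at most $h\omega$, so such a step requires $G\ge1/8$.

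Until that step,
$$p_k\le e^z\le e^6h\,2^{-h}e^{-h(t_k-t_{k_2})/8}.$$
By (E.1), $\mathbb EG\le\frac12e^62^{-h}N_1$. Markov's inequality bounds the probability of such a step by $4e^62^{-h}N_1\le2^{11-h}N_1$.

If it never occurs, $p_k$ is nonincreasing from $1/2$ and tends to zero. This proves the theorem. ∎

## F Proof of Corollary 5.3

Put $R=\alpha T/\eta$. We distinguish three ranges.

**The case $R>2^{h-14}$.** While $t_k\le1/2$, (E.2) gives $f_k<0.83$, so $J^\star-J(\pi^k)\ge h(1-f_k)/4\ge1/8$. Reaching $t_k>1/2$ takes more than $T/(2\eta)\ge R$ samples.

**The case $h^3\le R\le2^{h-14}$.** Here $N_0\ge R/h\ge h^2$, and $N_1\le R(1+2\eta+8/h)\le2R$. Theorem 5.1 gives permanent failure with probability at least $3/4-he^{-h/11}$.

**The case $R<h^3$.** Let $t_\star=\frac1{20}\max\{1,\sqrt{h/R}\}$. We claim that with probability at least $0.9$, $f_k\le0.9$ whenever $t_k\le t_\star$.

If $R\ge h$, this follows from (E.2). Otherwise, stop the process when $f$ exceeds $0.9$. Until then, $D^0\le10$ and $d(s_0)\le5/h$, so each inner step raises $v$ by at most $30\alpha/h$ in expectation. The stopped logit is nonnegative, nondecreasing, and has mean at most $30Rt_\star^2/h<0.1$. Markov's inequality proves the claim. On this event, $D_k^1\le-h/2$ for $t_k\le t_\star$.

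Let $j=\lceil t_\star h^{-1/4}/\eta\rceil$, and let $\Pi$ be the weight of the initial zero at $s_1$ after $j$ iterations. The number of samples of $s_1$ in these iterations is binomial with mean $jT/(4h)\ge ch^{7/4}$. With probability $1-o(1)$ as $h\to\infty$, it is at least $jT/(8h)$. On this event we have $1-\Pi\ge1/(ht_j)$, for the following reasons.

- If $|z|>1$ at some iteration up to $j$, the bound follows from $|z|\le ht_j(1-\Pi)$.
- Otherwise each sample of $s_1$ has $\omega\ge\alpha/7$, so $1-\Pi\ge1-e^{-Rt_j/(56h)}$. This is at least $1/(ht_j)$ for large $h$, because $ht_j\ge ch^{3/4}$ and $Rt_j^2\ge c\sqrt h$.

Thus $v\le-u$ with $u=1/(2t_j)$, from iteration $j$ until $t_k$ first exceeds $t_\star$. At that iteration $e^z\le\bar p:=e^{-h^{1/4}/4}$.

We repeat the last step of App. E with threshold $-u/2$. Crossing it requires $G\ge u/(2h)$, whereas
$$\mathbb EG\le\frac{\alpha T}{2h}\,\bar p\,\Big(1+\frac2{\eta u}\Big).$$
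Since $\eta u\le1/2$, the crossing probability is at most $3R\bar p/u^2\le Ch^3\bar p=o(1)$. So failure is permanent with probability at least $0.9-o(1)$. ∎

## G Proof of Proposition 5.4

Under the cold start, (E.1) shows that the averaged direction at a state is $\Omega D$. The factor $\Omega$ lies between the first weight $\omega$ of that iteration and $\min\{1,\sum\omega\}$. Hence
$$\frac{p(1-p)}{16h}\le\mathbb E[\Omega\mid\text{past}]\le Tp(1-p).$$
The odds $y=(1-p)/p$ are multiplied by $e^{-\eta\Omega D}$, and $|\eta\Omega D|\le1$. Therefore
$$\mathbb E[\Delta y\mid\text{past}]\le2\eta hT\ \text{ always},\qquad \mathbb E[\Delta y\mid\text{past}]\le-\frac{\eta(1-p)^2}{64h}\ \text{ if }D\ge\tfrac12.\tag{G.1}$$

At $s_0$ we always have $D\ge1$, so $f_k$ is nondecreasing. By (G.1) and optional stopping, the first time $\sigma$ with $1-f_\sigma\le\varepsilon/(2h^2)$ satisfies $\mathbb E\sigma\le256h^5/(\eta\varepsilon^2)$. From then on, $V^k(s_0)\ge-\varepsilon/2$ and $D_k^1\ge1/2$.

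At $s_1$, the first bound in (G.1) gives $\mathbb Ey_\sigma\le1+2\eta hT\,\mathbb E\sigma\le CTh^6/\varepsilon^2$. After time $\sigma$, $p_k$ is nondecreasing. By the second bound, the expected additional time until $1-p_k\le\varepsilon/2$ is at most
$$\frac{256h\,\mathbb Ey_\sigma}{\eta\varepsilon^2}\le\frac{CTh^7}{\eta\varepsilon^4}.$$
From then on, both $V^k(s_0)$ and $V^k(s_1)$ are at least $-\varepsilon$, so every later iterate is $\varepsilon$-optimal. ∎
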